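# Waiting Out the Population: Sharp Mixing Rates under a Poisson Inverse Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-gradient methods for performative optimization can be analyzed under a bound on the inverse of the Poisson operator on Lipschitz functions. This bound is known to give exponential accuracy at suitably randomized times. We determine what it implies at deterministic times. The population has a finite period, shared by all policies, and under each policy its law approaches a periodic limit at rate $n^{-c\log\log n}$. This rate is optimal up to the constant $c$, even for aperiodic models. Uniformly over policies, no superpolynomial rate is guaranteed. Randomized durations are therefore needed for exponential accuracy even when there is no periodicity to remove. The upper bound holds for every Lipschitz Markov kernel on a compact metric space with a bounded Poisson inverse.

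## 1 Introduction

A learner whose decisions change a population must wait for the population to settle before it can measure their long-run effect. Many analyses assume that this happens exponentially fast. Chen et al. (2026) assume instead that the Poisson equation $h-P_\theta h=f-\nu_\theta f$ is boundedly solvable on Lipschitz functions. They show that a burn-in made of $b$ independent blocks of random length has bias $O(2^{-b})$, and use this to obtain $\tilde O(\sqrt T)$ regret.

Their examples are built from contractions and a deterministic two-cycle. In such systems, one can wait a fixed time, randomize the phase, and again obtain exponential accuracy. Classical theory suggests that nothing else should occur. For ergodic conservative Markov operators on bounded measurable functions, bounded solvability of the Poisson equation is equivalent to exponential mixing up to a finite cycle (Lin, 1974). That theory does not cover Lipschitz functions, for which it is not even clear that a periodic limit exists. This leads to our question:

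*What does a Poisson inverse bound force the population to do at deterministic times?*

The obstacle is that contraction at a random time can rely on matching two trajectories at different times, while trajectories compared at equal times separate. We show that this can happen only at spatial scales where the endpoint reveals new information about the elapsed time. The total information is bounded, so each state has boundedly many such scales.

This accounts for the rate. A discrepancy that stays hidden for $n$ steps must resurface through about $\log n$ ranges of scales. These ranges share one bounded budget, so a typical range is crossed with probability about $1/\log n$. The product of these probabilities is $n^{-\Theta(\log\log n)}$.

We make three contributions.

- **Mixing from the Poisson bound alone.** Every fixed-policy chain approaches a cycle of length at most $2\pi C$ at rate $n^{-c\log\log n}$, where $C$ bounds the Poisson inverse. The cyclic classes do not depend on the policy (Theorem 4.1).
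- **A matching lower bound.** An aperiodic model satisfying all assumptions of Chen et al. (2026) mixes no faster than $n^{-3\log\log n}$. A second construction excludes every superpolynomial rate that is uniform over policies (Theorem 4.2).
- **The cost of fixed durations.** For a fixed policy, randomizing only the phase achieves gradient bias $\varepsilon$ in $\varepsilon^{-\Theta(1/\log\log(1/\varepsilon))}$ steps in the worst case. Randomized blocks need $O(\log(1/\varepsilon))$ steps (Corollary 7.1).

## 2 Related Work

**Poisson equations in learning.** The closest result is Lemma 5.1 of Chen et al. (2026), restated below as (1), which concerns randomized times only. Ganesh and Aggarwal (2025) allow periodicity in unichain MDPs. Biyikoglu and Srikant (2026) use the Poisson equation to analyze mirror descent on possibly periodic chains. For finite chains, they bound its solution through the period and the mixing rates within cyclic classes. We derive a period and a mixing rate from the Poisson bound.

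**Wasserstein convergence.** Wasserstein contraction gives exponential convergence (Ollivier, 2009) and a bounded Poisson inverse on Lipschitz functions (Hofstadler, 2026, Theorem 3.4). Our theorems give the sharp rate in the converse direction on compact spaces. Durmus et al. (2016) obtain subgeometric rates from drift and coupling conditions, which we do not assume. For finite reversible chains, Hermon and Peres (2017) show that averaging two consecutive times mixes essentially as well as passing to continuous time. In our example, no fixed finite average gives exponential accuracy.

**Positive operators.** Horowitz (1972), Brunel and Revuz (1974), and Lin (1974) connect uniform ergodic averages with quasi-compactness. Lin (1978) treats Banach lattices, and Hervé (2008) treats weighted supremum norms. The Lipschitz norm is not a lattice norm, and Theorem 4.2 shows that a bounded Poisson inverse does not give quasi-compactness in it. Other routes to asymptotic periodicity assume a contraction inequality (Ionescu Tulcea and Marinescu, 1950) or a compact attractor (Miklavčič, 1988). Quantified Katznelson–Tzafriri theorems need spectral information on the whole unit circle (Seifert, 2016), whereas our hypothesis concerns the point $1$.

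**Techniques.** Our prediction argument adapts the energy increment behind the weak regularity lemma (Frieze and Kannan, 1999). Counting exceptional scales through a bounded monotone quantity is familiar from multiscale entropy arguments, as in Hochman (2014). We also use a classical Fejér-type kernel and the correlation inequality of Harris (1960).

## 3 Problem Formulation

**Interaction model.** We use the model of Chen et al. (2026). The hidden population lies in a compact metric space $(\mathcal D,d)$ of distributions, rescaled to have diameter at most one. The learner observes a sample batch, draws an action $a$ from a policy $\pi_\theta$, and receives a reward in $[0,1]$ with mean $r(x,a)$. The population then moves from $x$ to $F(x,a)$. The parameter set $\Theta$ is compact and convex, $P_\theta$ is the transition operator, and $J(\theta)$ is the average reward.

We call a model *admissible* if it satisfies their Assumptions 1–3. The first makes $F$ and $r$ jointly Lipschitz. The second requires policy densities with common positive support, scores bounded by $G$, bounded log-Hessians, and Lipschitz dependence on the observation. The third is (P2) below.

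Write $[f]$ for the Lipschitz seminorm. In an admissible model, there are $L,C\ge1$ such that every $P=P_\theta$ satisfies:

- **(P1)** $[Pf]\le L[f]$ for every Lipschitz $f$.
- **(P2)** $I-P$ is invertible on Lipschitz functions modulo constants, and its inverse has norm at most $C$.

Common support also implies that the null sets of $P_\theta(x,\cdot)$ do not depend on $\theta$.

**Known consequences.** We use Proposition 4.1 and Lemma 5.1 of Chen et al. (2026), whose proofs need only (P1)–(P2). The kernel has a unique invariant law $\nu$. For Lipschitz $f$, there is a unique Lipschitz $\mathcal Rf$ with $(I-P)\mathcal Rf=f-\nu f$ and $\nu\mathcal Rf=0$. It satisfies $\|\mathcal Rf\|_\infty\le[\mathcal Rf]\le C[f]$. With $s=\lceil4C\rceil$ and $Q=s^{-1}\sum_{t=1}^sP^t$,

$$\|Q^bf-\nu f\|_\infty\le2^{-b}[f],\qquad b\ge0.\tag{1}$$

**Notation.** Let $W$ and $W_{1/2}$ be the Wasserstein distances between laws on $\mathcal D$ with costs $d$ and $\sqrt d$. For continuous $g$, the norms $\|P^ng\|_\infty$ decrease to a limit $|g|_*$, which defines a seminorm. Logarithms are natural.

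## 4 Mixing at Deterministic Times

**Theorem 4.1** (Finite period and superpolynomial mixing). *Let $P$ satisfy (P1)–(P2). There are an integer $1\le q\le2\pi C$ and a partition of $\operatorname{supp}\nu$ into nonempty compact sets $D_i$, $i\in\mathbb Z_q$, with $P(x,D_{i+1})=1$ for $x\in D_i$. Put $\nu_i=\nu(\cdot\mid D_i)$. There are continuous functions $\alpha_i\ge0$ summing to one such that*

$$\sup_{x\in\mathcal D}W\Big(\delta_xP^n,\ \sum_{i\in\mathbb Z_q}\alpha_i(x)\nu_{i+n}\Big)\le A\,n^{-c\log\log n},\qquad n\ge3.\tag{2}$$

*Here $c>0$ depends only on $L$ and $C$, and $A<\infty$ depends on $P$. In an admissible model, the period $q$ and the sets $D_i$ are the same for all policies.*

Sections 5 and 6 give the ingredients, and Appendix C.3 completes the proof.

**Theorem 4.2** (Sharpness). *Each statement below holds for some admissible model with period one, $L=2$, $C=2^{14}$, and an affine objective $J$, and for some $f$ with $[f]\le2$ and $\nu_\theta f=0$ for all $\theta$.*

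*(a) For every $\theta$ and all sufficiently large $n$,*
$$\|P_\theta^nf\|_\infty\ge n^{-3\log\log n}.$$

*(b) For a prescribed sequence $\gamma_n\to\infty$, on which the model may depend,*
$$\sup_{\theta\in\Theta}\|P_\theta^nf\|_\infty\ge n^{-\gamma_n}\quad\text{for infinitely many }n.$$

The proof is in Appendix D.

Part (a) matches (2) up to the value of $c$. Part (b) shows that $A$ can be unbounded over one compact policy class. Since $J$ is affine, both models also satisfy exact gradient domination.

In both constructions, the state stores signs at many small amplitudes. Only the largest amplitude can grow while keeping its sign, so functions that ignore the overall sign contract. All signs flip at every step, so the remaining functions oscillate and have bounded Poisson solutions. A sign can nevertheless stay hidden for a long time.

## 5 Contraction at Most Scales

For $x\ne y$, define the *depth* $k(x,y)\ge0$ by $2^{-k-1}<d(x,y)\le2^{-k}$. Put $k(x,x)=\infty$.

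**Lemma 5.1** (A budget for exceptional scales). *There are constants $N,K$, depending only on $L,C$, and functions $\beta_k:\mathcal D\to[0,\infty)$ with*
$$\sum_{k\ge0}\beta_k\le K,\qquad[\beta_k]\le K2^k,$$
*such that, whenever $k=k(x,y)<\infty$ and $\beta_k(x)+\beta_k(y)\le1$,*
$$\min_{1\le t\le N}W_{1/2}(\delta_xP^t,\delta_yP^t)\le\tfrac12\sqrt{d(x,y)}.\tag{3}$$

The proof is in Appendix A. The value $\beta_k(x)$ measures how much better a random elapsed time can be predicted when the resolution of the endpoint is refined to $2^{-k}$.

The lemma suggests a coupling $(X_i,Y_i)$. From $(x,y)$, choose the least minimizer $t$ of the left side of (3). Advance both copies by $t$ physical steps, using an optimal coupling for $W_{1/2}$. Such couplings can be selected measurably (Villani, 2009, Corollary 5.22). Write $k_i=k(X_i,Y_i)$.

**Proposition 5.2** (Hidden discrepancies rarely resurface). *There are $c_0,A_0>0$, depending only on $L,C$, and an integer $k_*$, depending on $P$, such that the events*
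$$\Omega_n=\{k_i\ge k_*\text{ for all }i<n,\ \ k_n\le n^{1/3}\}$$
*satisfy $\Pr(\Omega_n)\le A_0n^{-c_0\log\log n}$ for every starting pair and every $n\ge3$.*

The proof is in Appendix B.1. A renewal argument then turns qualitative convergence into a rate. Define
$$\Psi(n)=\exp\{\tfrac12c_0\log(n+3)\log\log(n+3)\}.$$

**Proposition 5.3** (Convergence implies a rate). *There is $A_1<\infty$ such that every Lipschitz $g$ with $|g|_*=0$ satisfies $\|P^ng\|_\infty\le A_1[g]/\Psi(n)$ for all $n$.*

The proof is in Appendix B.2.

## 6 The Finite Cycle

It remains to identify the functions with $|g|_*=0$. The first lemma reduces this to a question about the stationary chain.

**Lemma 6.1** (From stationary to uniform convergence). *There is $\Gamma<\infty$, depending only on $C$, such that $|g|_*\le\Gamma\lim_n\nu|P^ng|$ for every continuous $g$.*

Let $(X_t)_{t\in\mathbb Z}$ now denote the stationary chain, and let $\mathcal T=\bigcap_n\sigma(X_t:t\le-n)$ be its remote past. Put $\hat f=\mathbb E[f(X_0)\mid\mathcal T]$.

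**Lemma 6.2** (The remote past is a clock). *Up to null sets, $\mathcal T$ is generated by $q\le2\pi C$ atoms, which the time shift permutes cyclically. Every element of $L^2(\mathcal T)$ equals $\hat f$ for some Lipschitz $f$.*

The proofs are in Appendices C.1 and C.2.

Reverse martingale convergence gives $\|P^ng\|_{L^2(\nu)}\to\|\hat g\|_2$. Lemma 6.1 therefore yields, for continuous $g$,
$$\hat g=0\quad\Longrightarrow\quad|g|_*=0.\tag{4}$$
By Lemma 6.2, this applies to $g=(I-P^q)f$. Proposition 5.3 then makes the increments of $P^{qn}f$ summable.

## 7 Consequences for Gradient Estimation

The estimator of Chen et al. (2026) uses independent burn-in and return durations $U,V$. It outputs $\hat g=S_U\sum_{j=0}^V(R_{U+j}-\hat J)$, where $S_U$ is the policy score and $\hat J$ is the mean burn-in reward. Their Appendix C.1 shows that
$$\mathbb E_x^\theta[\hat g\mid U,V]=P_\theta^U\big(b_\theta-(\nabla P_\theta)P_\theta^Vh_\theta\big)(x).\tag{5}$$
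Here $\nu_\theta b_\theta=\nabla J(\theta)$, $\nu_\theta h_\theta=0$, and $\|(\nabla P_\theta)f\|_\infty\le G\|f\|_\infty$. The seminorms $[b_\theta]$ and $[h_\theta]$ are bounded over $\Theta$. We call $\sup_x\|\mathbb E_x^\theta\hat g-\nabla J(\theta)\|$ the *bias*.

**Corollary 7.1** (Randomizing only the phase). *In an admissible model of period $q$, draw $U$ and $V$ independently and uniformly from $\{n,\dots,n+q-1\}$, where $n\ge3$. The bias is at most $A_\theta n^{-c\log\log n}$ for a finite $A_\theta$, and it tends to zero uniformly over $\Theta$. In the models of Theorem 4.2, the choice $U=n$ has bias at least $\frac14\|P_\theta^nf\|_\infty$ for every fixed return duration.*

The proof is in Appendix E.

For a fixed policy, $\varepsilon^{-O(1/\log\log(1/\varepsilon))}$ steps therefore suffice for bias $\varepsilon$ as $\varepsilon\to0$. In the model of Theorem 4.2(a), a deterministic burn-in needs at least $\varepsilon^{-1/(4\log\log(1/\varepsilon))}$ steps. Randomized blocks need $O(\log(1/\varepsilon))$ steps by (1).

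*Remark 7.2* (A fixed random offset is not enough). In that model, let $U=n+U'$, where $U'$ has a fixed law on $\{0,\dots,w\}$. Suppose $\|\mathbb EP^Uf\|_\infty$ decays exponentially. Then the product of $\sum_nz^nP^nf$ with the polynomial $\mathbb Ez^{w-U'}$ is analytic beyond the unit disc. The series thus continues meromorphically. It has no pole in the closed disc, because (2) makes it bounded there. Hence $P^nf$ decays exponentially, contradicting Theorem 4.2(a).

## 8 Conclusion

A Poisson inverse bound on Lipschitz functions implies mixing up to one policy-independent finite cycle. The worst-case rate for a fixed policy is $n^{-\Theta(\log\log n)}$. Randomized blocks remove the cycle and also improve this rate to an exponential one.

Our prefactor $A$ comes from compactness and is not explicit. We do not determine the best constant $c$, or whether some polynomial rate always holds uniformly over a policy class. The examples are designed for the lower bound, and it is open whether smooth finite-dimensional dynamics can behave in the same way.

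## A Predicting the elapsed time

*Proof of Lemma 5.1.* Set
$$\delta=\frac1{144},\qquad N=\Big\lceil\frac{32C}\delta\Big\rceil,\qquad\Lambda=(16L^N)^2,\qquad\eta=\frac\delta{16\sqrt N\Lambda},$$
and fix an integer $M$ with $2^M\ge12L^N/\eta^2$. In particular, $2^M\ge\sqrt N\Lambda$.

**Contraction at a geometric time.** Let $\gamma=1-1/N$. Draw $\tau$ independently of the chain with $\Pr(\tau=t)=\gamma^t/N$ for $t\ge0$. Put $\mathsf A=\mathbb EP^\tau=N^{-1}(I-\gamma P)^{-1}$, acting on continuous functions.

On Lipschitz functions modulo constants, $I-\gamma P=\gamma(I-P)+I/N$ has an inverse of norm at most $C/(\gamma-C/N)\le2C$. Since $I-\gamma P$ is injective on continuous functions and maps constants onto constants,
$$[\mathsf Af]\le(2C/N)[f].\tag{6}$$

**The budget.** Let $\Delta=\{w\in[0,1]^N:\sum_tw_t\le1\}$, with the Euclidean norm. Let $e_\tau\in\Delta$ be the $\tau$th unit vector if $1\le\tau\le N$, and zero otherwise. For $w:\mathcal D\to\Delta$ and $k\in\mathbb Z$, define
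$$\mathcal L(x,w)=\mathbb E_x|e_\tau-w(X_\tau)|^2,\qquad\mathcal E_k(x)=\min_{[w]\le2^k}\mathcal L(x,w).$$
The minimum exists by Arzelà–Ascoli. It lies in $[0,1]$ and is nonincreasing in $k$. Expanding the square gives
$$\mathcal L(\cdot,w)=\Pr(1\le\tau\le N)-2\sum_{t=1}^N\Pr(\tau=t)P^tw_t+\mathsf A|w|^2.$$
Hence $[\mathcal L(\cdot,w)]\le3L^N[w]$ and $[\mathcal E_k]\le3L^N2^k$. The functions
$$\beta_k=2\eta^{-2}(\mathcal E_{k-M}-\mathcal E_k)$$
satisfy both required bounds with $K=2\eta^{-2}\max\{M,6L^N\}$, because their sum telescopes.

**Approximate orthogonality.** Fix $x,y,k$ as in the lemma, put $r=2^{-k}$, and let $w$ attain $\mathcal E_{k-M}(x)$. The Lipschitz bounds give $\mathcal L(y,w)\le\mathcal E_{k-M}(y)+6L^N2^{-M}$. Since $\beta_k\le1$ at both points,
$$\mathcal L(z,w)\le\mathcal E_k(z)+\eta^2,\qquad z\in\{x,y\}.$$

Let $\phi:\mathcal D\to\mathbb R^N$ satisfy $|\phi|\le1$ and $[\phi]\le1/r$. The projection of $w\pm\eta\phi$ onto $\Delta$ is $2^k$-Lipschitz, and projecting does not increase the loss. With $I_z=\mathbb E_z\langle e_\tau-w(X_\tau),\phi(X_\tau)\rangle$, this gives
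$$\mathcal E_k(z)\le\mathcal L(z,w)\mp2\eta I_z+\eta^2.$$
Therefore $|I_x|,|I_y|\le\eta$.

**Contraction for a truncated cost.** Let $W_t$ be the Wasserstein distance between $\delta_xP^t$ and $\delta_yP^t$ for the cost $\min\{d,\Lambda r\}$. By duality, $W_t=P^tf_t(x)-P^tf_t(y)$ for some $f_t$ with $[f_t]\le1$ and $0\le f_t\le\Lambda r$. Put $\mathbf f=(f_1,\dots,f_N)$. Because $\sum_tw_t\le1$,
$$[\langle w,\mathbf f\rangle]\le1+2^{k-M}\sqrt N\Lambda r\le2.$$
Apply the orthogonality bound to $\phi=\mathbf f/(\sqrt N\Lambda r)$, and then use (6):
$$\sum_{t=1}^N\Pr(\tau=t)W_t\le\mathsf A\langle w,\mathbf f\rangle(x)-\mathsf A\langle w,\mathbf f\rangle(y)+2\eta\sqrt N\Lambda r\le\frac{4Cr}N+\frac{\delta r}8\le\frac{\delta r}4.$$
Since $\Pr(1\le\tau\le N)\ge\gamma^N\ge1/4$, some $t\in\{1,\dots,N\}$ has $W_t\le\delta r$.

**Removing the truncation.** Let $g$ be $1$-Lipschitz for $\sqrt d$. Its regularization $g_\rho(z)=\inf_{z'}\{g(z')+\rho^{-1/2}d(z,z')\}$ satisfies $[g_\rho]\le\rho^{-1/2}$ and $0\le g-g_\rho\le\sqrt\rho/4$. Write
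$$g=(g-g_{\delta r})+(g_{\delta r}-g_{\Lambda r})+g_{\Lambda r}.$$
The middle term takes values in $[0,\sqrt{\Lambda r}/4]$, so it is $2(\delta r)^{-1/2}$-Lipschitz for the truncated cost. Bound the three terms using their range, $W_t$, and (P1), respectively:
$$P^tg(x)-P^tg(y)\le\frac{\sqrt{\delta r}}4+2\sqrt{\delta r}+L^N\sqrt{r/\Lambda}=\frac{\sqrt r}4.$$
Duality and $r<2d(x,y)$ prove (3). $\square$

## B From local contraction to a rate

Let $(\mathcal F_i)$ be the filtration of the coupling, and let $\sigma_i\in[i,Ni]$ be the physical time after $i$ steps. The time $\sigma_{i+1}$ is $\mathcal F_i$-measurable.

Call step $i$ *bad* if $k_i<\infty$ and $\beta_{k_i}(X_i)+\beta_{k_i}(Y_i)>1$, and let $\chi_i$ be the indicator of this event. Fix an integer $a\ge1$ with $L\le4^a$. Lemma 5.1, (P1), and Jensen's inequality show that $Z_i=\sqrt{d(X_i,Y_i)}$ satisfies
$$\mathbb E[Z_{i+1}\mid\mathcal F_i]\le2^{-1+(a+1)\chi_i}Z_i\le2^aZ_i.\tag{7}$$

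We also need an occupation bound. For Lipschitz $\phi\ge0$, integers $1\le m\le m'$, and every starting pair,
$$\mathbb E\sum_{i=m}^{m'}\phi(X_i)\le2Nm'\big(\nu\phi+2^{-\lfloor m/s\rfloor}[\phi]\big),\tag{8}$$
and the same holds for $Y_i$.

To prove (8), fix $u$ and stop the nonnegative supermartingale $\mathbf 1\{\sigma_i\le u\}P^{u-\sigma_i}\phi(X_i)$ when $\sigma_i\ge u$. This gives $\sum_i\mathbb E[\phi(X_i);\sigma_i=u]\le P^u\phi(X_0)$. With $b=\lfloor m/s\rfloor$, comparing the coefficients of the powers of $P$ gives
$$\sum_{u=m}^{Nm'}P^u\phi\le\sum_{u=0}^{Nm'}P^uQ^b\phi.$$
Now apply (1).

### B.1 The probability of resurfacing

*Proof of Proposition 5.2.* Put
$$\lambda=\frac1{2a+2},\qquad H=1+s(2a+2),\qquad\epsilon_0=\frac\lambda{256N}.$$
Since $\sum_k\nu\beta_k\le K$, we may choose $k_*$ with $\sum_{k\ge k_*}\nu\beta_k\le\epsilon_0$. Below, $n$ is large, and implicit constants depend only on $L,C$.

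Fix an integer $m\in[\sqrt n,n]$ and consider the window $[n-m,n)$. We first exclude three unlikely events. On $\Omega_n$, we have $Z_n\ge2^{-n^{1/3}}$.

**Too few bad steps.** By (7), the process $Z_i2^{\sum_{l=n-m}^{i-1}(1-(a+1)\chi_l)}$, $i\ge n-m$, is a supermartingale with initial value at most one. If $\Omega_n$ occurs and the window has at most $\lambda m$ bad steps, its value at $n$ is at least $2^{m/2-n^{1/3}}$. This has probability at most $2^{n^{1/3}-m/2}$.

**Excessive depth.** For $i$ in the window, (7) gives $\mathbb E[Z_n;k_i>(2a+1)m]\le2^{-m/2}$. Thus the probability that $\Omega_n$ occurs and some depth in the window exceeds $(2a+1)m$ is at most $m2^{n^{1/3}-m/2}$.

**Too many shallow bad steps.** Let $\phi=\sum_{k_*\le k\le m/\log^2n}\beta_k$. Divide the window into blocks of length $\ell=s\lceil2m/\log^2n\rceil$, with the last block possibly shorter. Then $\nu\phi\le\epsilon_0$ and $2^{-\ell/s}[\phi]\le\epsilon_0$.

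Each block sum of $\phi(X_i)$ lies in $[0,K\ell]$. By (8), its conditional mean given the history at the start of the preceding block is at most $8N\ell\epsilon_0=\lambda\ell/32$. The first block contributes at most $K\ell\le\lambda m/32$, and the conditional means of the others sum to at most $\lambda m/32$.

There are $O(\log^2n)$ blocks. Apply Azuma's inequality separately to the odd and even blocks, with deviation $\lambda m/32$ for each. The sum over the window is at most $\lambda m/8$, except with probability $e^{-\Omega(\log^2n)}$. The same holds for $Y_i$. Outside these events, at most $\lambda m/4$ bad steps have depth in $[k_*,m/\log^2n]$.

**Multiplying over scales.** Put $m_j=H^j$, and let $\mathcal J$ be the set of even $j$ with $\sqrt n\le m_j\le n/H$. Then $|\mathcal J|\ge\log n/(5\log H)$. Define
$$\phi_j=\sum_{m_j/\log^2n<k\le(2a+1)m_j}\beta_k,\qquad G_j=\Big\{\sum_{n-m_j\le i<n-m_{j-1}}\big(\phi_j(X_i)+\phi_j(Y_i)\big)\ge\frac{\lambda m_j}2\Big\}.$$
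We have $m_{j-1}\le\lambda m_j/4$. The three estimates above therefore show that $\Omega_n\subseteq\bigcap_{j\in\mathcal J}G_j$, apart from an event of probability $e^{-\Omega(\log^2n)}$.

Apply (8) from step $n-m_{j+1}$. Since $(H-1)m_j/s=(2a+2)m_j$ and $[\phi_j]\le2K2^{(2a+1)m_j}$, Markov's inequality gives
$$\Pr(G_j\mid\mathcal F_{n-m_{j+1}})\le\pi_j:=8NH\lambda^{-1}\big(\nu\phi_j+2K2^{-m_j}\big).$$
Every $G_{j'}$ with $j'\ge j+2$ is $\mathcal F_{n-m_{j+1}}$-measurable. Hence $\Pr(\bigcap_jG_j)\le\prod_j\pi_j$.

Each $\beta_k$ occurs in $O(\log\log n)$ of the functions $\phi_j$, so $\sum_j\pi_j=O(\log\log n)$. The arithmetic–geometric mean inequality gives
$$\prod_{j\in\mathcal J}\pi_j\le\Big(\frac{O(\log\log n)}{|\mathcal J|}\Big)^{|\mathcal J|}\le(\log n)^{-|\mathcal J|/2}.$$
This proves the claim with $c_0=1/(10\log H)$, after enlarging $A_0$ to cover small $n$. $\square$

### B.2 The renewal argument

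*Proof of Proposition 5.3.* Let $a_n$ be the supremum of $\|P^ng\|_\infty$ over all $g$ with $[g]\le1$ and $|g|_*=0$. Such functions have $\nu g=0$, so $1\ge a_0\ge a_1\ge\cdots$.

The function $\log\Psi$ is positive, increasing, and concave on $[0,\infty)$. Hence $\Psi(n)\le\Psi((n-m)_+)\Psi(m)$. Also, $\Psi(n+m)/\Psi(n)\to1$ for each fixed $m$.

**Choosing a small scale.** Let $\rho=\min\{i:k_i<k_*\}$. For $r\le2^{-k_*}$, let $u_i(r)$ be the supremum of $\Pr(\rho=i)$ over starting pairs at distance at most $r$. Then $u_0(r)=0$.

By (7), $u_i(r)\le2^{ai+k_*/2}\sqrt r$. For $i\ge k_*^3$, we also have $\{\rho=i\}\subseteq\Omega_i$. By Proposition 5.2 and dominated convergence, we can fix $r>0$ with
$$\sum_{i\ge1}u_i(r)\Psi(Ni)\le\tfrac1{32}.\tag{9}$$

**Oscillation at that scale.** Fix $g$ as above, $n\ge N$, and a starting pair at distance at most $r$. The process $P^{n-\sigma_i}g(X_i)-P^{n-\sigma_i}g(Y_i)$ is a martingale up to the step $\rho'=\min\{i:\sigma_i>n-N\}$. Stop it at $\min\{\rho,\rho'\}$.

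If $\rho=i\le\rho'$, the stopped value has modulus at most $2a_{(n-Ni)_+}$. If $\rho'=i<\rho$, its modulus is at most $L^Nd(X_i,Y_i)$. In the second case $i>n/N-1$, and either $\Omega_i$ occurs or $d(X_i,Y_i)\le2^{-i^{1/3}}$. Summing Proposition 5.2 over these $i$ gives
$$\omega:=\sup_{d(x,y)\le r}|P^ng(x)-P^ng(y)|\le2\sum_{i\ge1}u_i(r)a_{(n-Ni)_+}+\frac{A_2}{\Psi(n)},\tag{10}$$
where $A_2$ does not depend on $g$ or $n$.

**Larger scales.** The set $\mathcal K=\{u:\|u\|_\infty\le1,\ [u]\le2/r\}$ is compact in the supremum norm. By Dini's theorem, there is $n_0\ge1$ with $\|P^{n_0}u\|_\infty\le|u|_*+1/8$ on $\mathcal K$.

Put $v=P^ng$ and $v'(x)=\inf_y\{v(y)+2a_nd(x,y)/r\}$. Then $v'\in a_n\mathcal K$ and $\|v-v'\|_\infty\le\omega$. Since $|v|_*=0$, also $|v'|_*\le\omega$. Thus $\|P^{n_0}v\|_\infty\le a_n/8+2\omega$.

Let $S_n=\max_{m\le n}a_m\Psi(m)$. For large $n$, we have $\Psi(n+n_0)\le2\Psi(n)$. Combining the last estimate with (9) and (10) gives
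$$a_{n+n_0}\Psi(n+n_0)\le2\big(S_n/8+S_n/8+2A_2\big)=S_n/2+4A_2.$$
By induction, $S_n$ is bounded. $\square$

## C Identifying the periodic limit

### C.1 A positive averaging kernel

*Proof of Lemma 6.1.* Take a smooth nonnegative even bump near $1$ on the unit circle and convolve it with itself. After normalization, this gives a smooth function $\varphi(z)=\sum_{t\in\mathbb Z}\kappa_tz^t$ with $\kappa_t\ge0$, $\kappa_0>0$, and $\sum_t\kappa_t=1$. Choose the bump so that $\varphi$ vanishes where $|1-z|>1/(2C)$.

The $\ell^1$ norm of the Fourier coefficients of $\varphi(z)(1-z)^b$ is at most a constant times its $C^1$ norm, which is $O(b(2C)^{-b})$.

Put $\varphi_n(P)=\sum_{t\ge-n}\kappa_tP^{n+t}$. For Lipschitz $\phi$, we have $\phi-\nu\phi=(I-P)^b\mathcal R^b\phi$ and $\|\mathcal R^b\phi\|_\infty\le C^b[\phi]$. Consequently,
$$\|\varphi_n(P)(\phi-\nu\phi)\|_\infty\le\Big(O(b2^{-b})+(2C)^b\sum_{t<-n}\kappa_t\Big)[\phi].$$
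Letting $n\to\infty$ and then $b\to\infty$ shows that $\varphi_n(P)\phi\to\nu\phi$ uniformly.

If $\phi\ge0$, then $\kappa_0P^n\phi\le\varphi_n(P)\phi$, so $|\phi|_*\le\nu\phi/\kappa_0$. Uniform approximation extends this to continuous $\phi\ge0$. Take $\phi=|P^ng|$, for which $|g|_*\le|\phi|_*$, and let $n\to\infty$. $\square$

### C.2 The remote past

*Proof of Lemma 6.2.* The time shift acts on $L^2(\mathcal T)$ as a unitary operator $\mathsf U$, and $\mathsf U\hat f=\widehat{Pf}$.

The vectors $\mathsf U^{-m}\hat f$, with $m\ge0$ and $f$ Lipschitz, span a dense subspace. Indeed, an element of $L^2(\mathcal T)$ orthogonal to all of them is orthogonal to every function of $X_{-m}$. By the Markov property, it is orthogonal to every function of $(X_t)_{t\ge-m}$. As $m$ is arbitrary, it vanishes.

For centered Lipschitz $f$, we have $\hat f=(I-\mathsf U)^b\widehat{\mathcal R^bf}$. The spectral projection of $\hat f$ onto $\{|1-z|\le\epsilon\}$ therefore has norm at most $(\epsilon C)^b[f]$ for every $b$. It vanishes when $\epsilon<1/C$. By density,
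$$\|\xi\|_2\le C\|(I-\mathsf U)\xi\|_2\qquad\text{for all centered }\xi\in L^2(\mathcal T).\tag{11}$$

Let $E\in\mathcal T$ have probability $p>0$. Applying (11) to $m^{-1}\sum_{i=0}^{m-1}\mathsf U^i\mathbf 1_E-p$ gives $p/m-p^2\le2C^2p/m^2$. With $m=\lceil4C^2\rceil$, this forces $p\ge1/(2m)$. Hence $\mathcal T$ is generated by finitely many atoms, say $q$.

By (11), invariant functions are constant, so the atoms form one cycle. If $q\ge2$, applying (11) to an eigenfunction with eigenvalue $e^{2\pi i/q}$ gives $q\le2\pi C$. Finally, $\mathsf U^{-m}\hat f=\widehat{P^{(q-1)m}f}$. The vectors $\hat f$ thus form a dense subspace of a finite-dimensional space. $\square$

### C.3 Completing the upper bound

*Proof of Theorem 4.1.* **The rate.** Let $f$ be Lipschitz. Since $\mathsf U^q=I$, (4) and Proposition 5.3 give
$$\|P^n(I-P^q)f\|_\infty\le A_1(1+L^q)[f]/\Psi(n).$$
Thus $\Pi f=\lim_nP^{qn}f$ exists uniformly and is fixed by $P^q$. Telescoping and using $\sum_m\Psi(m)^{-1/2}<\infty$, we obtain
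$$\|P^nf-P^n\Pi f\|_\infty\le A[f]\Psi(n)^{-1/2}.\tag{12}$$

**The classes.** The process $\Pi f(X_{qt})$ is a bounded stationary martingale, so it is almost surely constant in $t$. Hence $\Pi f(X_0)$ is $\mathcal T$-measurable, and $\Pi f(X_0)=\widehat{\Pi f}=\hat f$.

For each atom $E_i$, choose a Lipschitz $f_i$ with $\hat f_i=\mathbf 1_{E_i}$, and set $\alpha_i=\Pi f_i$. The vector $(\alpha_i(x))_i$ is a coordinate vector for $\nu$-almost every $x$. By continuity, this holds throughout $\operatorname{supp}\nu$. The compact sets $D_i=\{x\in\operatorname{supp}\nu:\alpha_i(x)=1\}$ therefore partition the support, and $E_i=\{X_0\in D_i\}$ almost surely.

Label them cyclically. The continuous function $P\operatorname{dist}(\cdot,D_{i+1})$ vanishes $\nu_i$-almost everywhere, hence on $\operatorname{supp}\nu_i=D_i$. This gives $P(x,D_{i+1})=1$ on $D_i$, and $\nu_iP=\nu_{i+1}$.

The function $g=\Pi f-\sum_i(\nu_if)\alpha_i$ is fixed by $P^q$ and has $\hat g=0$. It vanishes by (4). Taking $f=1$ gives $\sum_i\alpha_i=1$. Taking a Lipschitz $f\ge0$ that equals $\mathbf 1_{D_i}$ on the support gives $\alpha_i\ge0$. Finally,
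$$P^n\Pi f=\Pi P^nf=\sum_i\alpha_i\,\nu_{i+n}f.$$
Duality and (12) prove (2) with $c=c_0/4$.

**Independence of the policy.** Let $D_i$ be the classes for $\theta$, and fix $\vartheta\in\Theta$. Since the kernels have the same null sets, $P_\vartheta(x,D_{i+1})=1$ on $D_i$. The compact absorbing set $\bigcup_iD_i$ carries an invariant law for $P_\vartheta$, which must be $\nu_\vartheta$. By symmetry, the two invariant laws have the same support.

Under $\vartheta$, the events $\{X_0\in D_i\}$ are disjoint non-null events of the remote past. Hence $q_\vartheta\ge q_\theta$, and symmetry gives equality. These events are therefore the atoms under $\vartheta$, so the classes agree. $\square$

## D Slowly mixing admissible models

### D.1 A common construction

**States.** A *symbol* is a sequence $\xi=(\xi_0,\xi_1,\dots)\in\{\pm1\}\times\{0,1\}^{\mathbb N}$. For $j\ge1$, we call $\xi_j=1$ a *marker* at level $j$. A *history* is a sequence of symbols $y=(\xi(0),\xi(-1),\dots)$, with distance
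$$d_Y(y,y')=\max\{2^{-i-t}:\xi_i(-t)\ne\xi_i'(-t)\}\qquad(y\ne y').$$
Prepending the same symbol to two histories halves their distance. Let $y_\circ$ be the history with no markers and $\xi_0\equiv-1$.

A *profile* consists of integers $1\le k_1<k_2<\cdots$ and functions $v_j(y)\in\{k_j,\dots,k_{j+1}\}\cup\{\infty\}$ such that $v_j(y_\circ)=\infty$ and
$$d_Y(y,y')\le2^{-k_j}\quad\Longrightarrow\quad v_j(y)=v_j(y').\tag{13}$$
Level $j$ is *active* if $v_j<\infty$. The least active level is the *leader*.

A state is a pair $x=(y,z)$ with $z_j=\pm2^{-v_j(y)}$, where $2^{-\infty}=0$. The distance
$$d(x,x')=\max\{d_Y(y,y'),\ \tfrac12\sup_j|z_j-z_j'|\}$$
makes the state space compact, with diameter one. The flip $\iota(y,z)=(y,-z)$ is an isometry.

**Updates.** Given a symbol $\xi$ and signs $\varsigma=(\varsigma_j)_{j\ge1}$, define $\Phi(x,\xi,\varsigma)=(y^+,z^+)$, where $y^+$ is $y$ with $\xi$ prepended. If level $j$ is active in $y^+$, its sign is chosen by one of three rules.

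- **Keep** the sign of $z_j$ if $j$ is active in $y$ and $v_j(y^+)\ge v_j(y)+1$, or if $j$ is the leader of $y$ and $v_j(y^+)\ge v_j(y)-12$.
- **Copy** the sign of $z_{j+1}$ if $j+1$ is the leader of $y$ and $v_j(y^+)=v_{j+1}(y)=k_{j+1}$.
- **Refresh** the sign to $\varsigma_j$ otherwise.

Draw all coordinates of $\xi$ and $\varsigma$ independently. The signs $\varsigma_j$ are fair, $\xi_0$ has mean $\theta_1\in[-\frac12,\frac12]$, and $\Pr(\xi_j=1)=p_j:=2^{-j}/(30j^2)$. Let $Tf(x)=\mathbb Ef(\Phi(x,\xi,\varsigma))$. This operator commutes with the flip. With $p=2^{-12}$, define
$$Pf(x)=(1-p)f(\iota x)+p\,Tf(\iota x).$$

**Lemma D.1.** *For every profile, these kernels arise from an admissible model with period one, $L=2$, $C=2^{14}$, and an affine objective.*

*Proof.* **Regularity.** Call two states *opposed* if they have the same leader $j$ and $z_j=-z_j'$. Put $\delta=d(x,x')$, and update both states with the same $(\xi,\varsigma)$. We claim that the new distance is at most $2^{12}\delta$, and at most $\delta/2$ unless the states are opposed.

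The history distance is halved. Let $\delta_j\le2^{-k_j}$ be the new contribution of level $j$. If $d_Y(y,y')>2^{-k_j}$, then $\delta\ge2^{1-k_j}\ge2\delta_j$. Otherwise, (13) shows that $v_1,\dots,v_j$ agree both before and after the update. There are three cases.

1. The keep rule applies to one state, and hence to both. If the signs agree, $\delta_j=0$. If they differ, $\delta\ge2^{-v_j(y)}$ and $\delta_j=2^{-v_j(y^+)}$, which gives the claim.
2. The copy rule applies to at least one state, so $\delta_j\le2^{-k_{j+1}}$. Either $d_Y(y,y')\ge2^{1-k_{j+1}}$, or the rule applies to both. In the latter case, $\delta_j\ne0$ only for opposed states, and then $\delta_j\le\delta$.
3. Both signs are refreshed, or both new coordinates vanish. Then $\delta_j=0$.

Thus $[Tf]\le2^{12}[f]$ and $[Pf]\le2[f]$.

**The Poisson inverse.** Suppose $x,x'$ are opposed with leader $j$. Then $x,\iota x'$ are not opposed, and
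$$d(x,\iota x')\le\max\{d_Y(y,y'),2^{-k_{j+1}}\}\le d(x,x').$$
If $f$ is even under the flip, then $Tf(x')=Tf(\iota x')$. The claim therefore gives $[Tf]\le[f]/2$ for even $f$.

On even functions modulo constants, $I-P=p(I-T)$ has an inverse of norm at most $2/p$. On odd functions, $I-P=(2-p)I+pT$ has an inverse of norm at most $1/(1-p)$. Taking the even or odd part does not increase the seminorm. Hence (P2) holds with $C=2^{14}$.

**The period.** The history marginal of $\nu$ is the product law, which has full support. The compact set $\operatorname{supp}\nu$ therefore contains $(y_\circ,0)$. The chain stays at this state with positive probability, so $q=1$.

By uniqueness, $\nu$ is invariant under the flip. Thus the odd function
$$f(y,z)=\sum_{j\ge1}2^{-j}z_j$$
has $\nu f=0$. It also satisfies $|f|\le1$ and $[f]\le2$.

**The model.** Identify $x$ with the population $\delta_x$. An action is a tuple $(\xi,\varsigma,u,e)$, with $u\in\{0,1\}$ and $e=\pm1$. Two distinct actions are at distance one if $(u,e)$ differs. Otherwise, their distance is $2^{-i}$, where $i$ is the first index at which $\xi$ or $\varsigma$ differs.

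The next state is $\iota x$ if $u=0$, and $\Phi(\iota x,\xi,\varsigma)$ if $u=1$. This map is $1$-Lipschitz in the action. Indeed, at action distance $2^{-i}$, levels with $k_j<i$ are updated identically, and all other levels have amplitude at most $2^{-i}$.

Under the reference measure, all action coordinates are independent, $\Pr(u=1)=p$, markers have probabilities $p_j$, and all signs are fair. The policy ignores its observation and has density
$$(1+\theta_1\xi_0)(1+\theta_2e),\qquad\theta\in[-\tfrac12,\tfrac12]^2.$$
The reward is $\frac12+\frac14e(1+f(x))\in[0,1]$. These choices satisfy the environment and policy assumptions, induce $P$, and give $J(\theta)=\frac12+\theta_2/4$. $\square$

**Inherited signs.** Start the $T$-chain with all $z_j\ge0$. Given the symbols, each later sign is either inherited from the initial state or equal to one of the independent fair signs. Hence
$$T^nf(x)=\sum_j2^{-j}\,\mathbb E\big[2^{-v_j};\ \text{the sign at level }j\text{ at time }n\text{ is inherited}\big]\ge0.\tag{14}$$
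Since $f$ is odd,
$$|P^nf(x)|=\sum_{i=0}^n\binom nip^i(1-p)^{n-i}\,T^if(x).\tag{15}$$

In both examples, we write $v_j(t)$ for the value of $v_j$ at the history ending at time $t$. Level $j$ is *blocked* at time $t$ if some level $i<j$ is active. Put $\zeta_j(t)=1$ if it is blocked, and $\zeta_j(t)=-12$ otherwise.

### D.2 A fixed policy

*Proof of Theorem 4.2(a).* Let $k_j=2^{j+2}$. Level $j$ is active at time $t$ if it has a marker in $(t-2^j,t]$. At each marker, set $v_j=k_{j+1}$. Between markers, while the level remains active, obtain $v_j(t+1)$ by clipping $v_j(t)+\zeta_j(t)$ to $[k_j,k_{j+1}]$. The value $v_j(t)$ depends only on markers of levels at most $j$ and ages less than $2^{j+1}$, so (13) holds.

Fix an integer $I\ge2$. Start from a state $x$ whose only marker is at level $I$ and time $0$, with positive sign. For $2\le j\le I$, choose integers $\ell_j\in[2^{j-1},2^j)$. Put $t_I=0$ and $t_{j-1}=t_j+\ell_j+1$, so that $2^{I-1}\le t_1\le2^{I+1}$.

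Let $H_j$ be the event that both of the following hold:

- Level $j$ has no marker in $(t_j,t_j+\ell_j]$.
- In every initial segment and every final segment of $[t_j,t_j+\ell_j]$, level $j$ is blocked at most a quarter of the time.

Let $E$ be the event that all $H_j$ occur and that level $j$ has a marker at $t_j$ for every $j<I$.

**On $E$, the initial sign reaches level one.** Without clipping from above, the recursion on $[t_j,t_j+\ell_j]$ has the solution
$$v_j(t)=\max\Big\{k_{j+1}+\sum_{t_j\le r<t}\zeta_j(r),\ \ k_j+\max_{t_j<t'\le t}\sum_{t'\le r<t}\zeta_j(r)\Big\}.$$
The first sum is at most $-8(t-t_j)$, and the second term is at most $k_j+2^j$. Clipping from above is therefore never needed, and the keep rule applies throughout.

At $t=t_j+\ell_j$, the first term is at most $k_j$. A nonempty interval $[t',t)$ of length $m$ has at most $(m+1)/4\le m/2$ blocked times, so its sum is negative. Hence $v_j(t)=k_j$. Level $j$ is also unblocked at $t$, so it is the leader. The copy rule passes its sign to level $j-1$ at time $t_{j-1}$.

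**Probability of $E$.** Adding independent markers at nonpositive times can only increase blocking, and it makes the blocking process stationary. The mean of this process is at most $\sum_i2^ip_i<1/18$. The maximal ergodic inequality, applied in each time direction, bounds the failure probability of the second condition in $H_j$ by $8/18$. The first condition fails with probability at most $1/18$. Thus $\Pr(H_j)\ge1/2$.

The events $H_j$ are decreasing in the markers and do not involve the markers prescribed by $E$. Decreasing events of independent Bernoulli variables are positively correlated (Harris, 1960). Therefore
$$\Pr(E)\ge\prod_{j=1}^{I-1}\frac{p_j}2.$$

**Summing over schedules.** On $E$, for $2\le j<I$, the time $t_j$ is the last marker of level $j$ before $t_{j-1}$. Distinct choices of $(\ell_j)$ with the same $t_1$ thus give disjoint events. There are $2^{j-1}$ choices of $\ell_j$, and $v_1\le16$ when level one is active. By (14),
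$$\sum_{n=2^{I-1}}^{2^{I+1}}T^nf(x)\ge2^{-17}\prod_{j=1}^{I-1}\frac1{60j^2}.$$
Some $n_I$ in this range has $T^{n_I}f(x)\ge e^{-2I\log I-O(I)}$.

Put $m=n_I/p$. The binomial law with parameters $(m,p)$ has mode $n_I$, of mass at least $1/(m+1)$. Equation (15) gives $\|P^mf\|_\infty\ge e^{-2I\log I-O(I)}$.

Given large $n$, take $I=\lceil\log_2n\rceil$. Then $m\ge n$, so $\|P^nf\|_\infty\ge\|P^mf\|_\infty$. The claim follows because $2/\log2<3$. $\square$

### D.3 Varying the policy

*Proof of Theorem 4.2(b).* We choose integers $w_j\ge64j4^j$ inductively, each a proper multiple of the preceding one, and put $k_j=2w_j$. Level $j$ is active at time $t$ if the mean of $\xi_0$ over $(t-w_j,t]$ exceeds $\frac342^{-j}$. In that case, set
$$v_j(t)=k_j+\max_{0\le m\le w_j}\sum_{t-m\le r<t}\zeta_j(r)\le3w_j.$$
This depends only on the last $2w_j$ values of $\xi_0$, so it defines a profile.

Fix $I\ge2$ and $\theta_1=2^{-I}$. Draw the initial history from the product law, and make all signs positive. By Hoeffding's inequality, a level $j<I$ is active with probability at most $\exp(-w_j4^{-j}/32)\le e^{-2j}$. Hence $\mathbb E\zeta_I(t)\le-9$.

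Call time $t$ *regular* if level $I$ is active and $\sum_{t-w_I\le r<t}\zeta_I(r)<0$. Split this sum into residue classes modulo $w_{I-1}$, within each of which the terms are independent. Hoeffding's inequality gives
$$\Pr(t\text{ is not regular})\le e^{-w_I4^{-I}/32}+w_{I-1}e^{-w_I/(2w_{I-1})}\le e^{-2c_Iw_I}$$
for all large $w_I$, where $c_I>0$ depends only on $I$ and $w_{I-1}$. Put $n_I=\lceil e^{c_Iw_I}\rceil$. For large $w_I$, all times $0,\dots,n_I$ are regular with probability at least $1/2$.

At a regular time, the maximum defining $v_I$ is not attained at $m=w_I$. Between consecutive regular times, we therefore have $v_I(t+1)=\max\{k_I,v_I(t)+\zeta_I(t)\}$, and the keep rule applies.

By (14), the mean of $T^if$ over the initial state is at least $2^{-I-3w_I-1}$ for every $i\le n_I$. Equation (15) then yields
$$\|P_\theta^{n_I}f\|_\infty\ge2^{-4w_I}\ge n_I^{-3/c_I}.$$
Choose $w_I$ so large that also $\gamma_{n_I}\ge3/c_I$. Later choices do not affect this bound. $\square$

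## E Bias of the gradient estimate

*Proof of Corollary 7.1.* Define
$$\epsilon_n(\theta)=\sup_xW\Big(\frac1q\sum_{i=0}^{q-1}\delta_xP_\theta^{n+i},\ \nu_\theta\Big).$$
The periodic limits in (2) average to $\nu_\theta$, so $\epsilon_n(\theta)\le An^{-c\log\log n}$. By (5), the bias is at most $([b_\theta]+G[h_\theta])\epsilon_n(\theta)$.

The map $\theta\mapsto P_\theta$ is continuous in the operator norm on bounded functions, and $\theta\mapsto\nu_\theta$ is continuous in $W$ (Chen et al., 2026, Appendix A.3). Thus each $\epsilon_n$ is continuous. The sequence is nonincreasing, by duality and $\|P_\theta g\|_\infty\le\|g\|_\infty$. Dini's theorem gives uniform convergence on $\Theta$.

In the models of Appendix D, the second coordinate of the score is $e/(1+\theta_2e)$. It has mean zero, and its product with $e$ has mean one. The sign $e$ drawn at time $n$ is independent of the current state, the baseline, and all later rewards. For $U=n$, the second coordinate of $\mathbb E_x^\theta\hat g$ is therefore $\frac14(1+P_\theta^nf(x))$, while $\partial J/\partial\theta_2=\frac14$. Taking the supremum over $x$ proves the lower bound. $\square$
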